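# Sharp Rank Bounds for Schatten-$p$ and Column-Sparse Low-Rank Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the rank of a matrix is unknown, a common strategy is to factorize it with too many columns and let a concave penalty remove the surplus. We determine how many columns can survive, without assuming that the data have low rank. For $l$ linear measurements, the classical dimension count bounds the rank of a local minimizer by $\sqrt{2l}$. We prove that in matrix completion with at most $h$ observations per row and column, every local minimizer of the Schatten-$p$ quasi-norm, $0<p<1$, has rank at most $16h/(1-p)$. This holds for all data, all matrix sizes and all loss functions. The bound is optimal in both $h$ and $p$ up to an absolute constant. In contrast, the nuclear norm can force rank $\sqrt n$ on an $n\times n$ matrix with four observations per row. For random linear measurements we prove the corresponding bound $O((1+l/n)/(1-p))$. Finally, for almost all data and initial points, alternating iteratively reweighted least squares prunes all but $O(h)$ columns after finitely many iterations.

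## 1 Introduction

Low-rank models are used throughout signal processing and machine learning to estimate a large matrix from few measurements. Rank minimization is intractable in general, so the rank is usually replaced by the nuclear norm [2]. At large scale the unknown is also written as a product $UV^T$ of two factors with $d$ columns [3]. The cost of an iteration then depends on $d$, which has to be chosen before the rank is known.

Giampouras, Rontogiannis and Koutroumbas [1] proposed to overstate $d$ and to penalize the sum of the norms of the stacked columns of $U$ and $V$. Their alternating iteratively reweighted least squares (AIRLS) algorithms discard columns that become small, so the iterations get cheaper as they proceed. Column penalties of this kind were later identified as variational forms of Schatten-$p$ quasi-norms [4], [5], with $p=1/2$ for the penalty of [1]. The experiments in [1] end with far fewer columns than their nuclear norm counterparts. However, the accompanying analysis concerns stationarity and does not guarantee that any column is removed.

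For vectors, the analogous question has a classical answer. A local minimizer of the $\ell_p$ quasi-norm under $l$ linear equations has at most $l$ nonzero entries [6], so it never has more parameters than there are measurements. For matrices, the same reasoning gives only $k(k+1)/2\le l$ for the rank $k$, as in the theorem of Barvinok and Pataki [7], [8]. An $n\times n$ matrix of small rank $k$ has about $2nk$ parameters. A true analogue of the vector result would therefore be a bound of order $l/n$, rather than $\sqrt l$.

Other known results do not close this gap. Lower bounds on the nonzero entries or singular values [9], [10] lead to counts that diverge as the regularization parameter tends to zero. The results of [11]–[13] on low-rank solutions and stationary points rely on restricted isometry, which entry sampling lacks.

In this work we prove bounds of order $l/n$, at every local minimizer. The main result, Proposition 1, covers every sampling pattern and all data. Its proof plays two properties of local minimizers against each other. Their singular values must decay geometrically. Yet past a certain index they must be almost equal, because the large components could otherwise absorb the small ones. Both can hold only if the sequence of nonzero singular values ends.

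Section 2 formulates the problems. Section 3 gives the rank bounds for matrix completion and for random measurements. Section 4 transfers the completion bound to the cost function and algorithm of [1]. Section 5 shows that the bound is sharp and that it fails for the nuclear norm. The longer proofs are in the Appendix.

## 2 Low-rank matrix factorization with concave penalties

Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $X\in\mathbb R^{m\times n}$, and let $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^l$ be linear. We consider

$$\min_X\ \Phi(X)=\sum_a\varphi(\sigma_a)\quad\text{s.t.}\quad \mathcal A(X)=y. \tag{1}$$

Throughout, $\varphi$ is continuous and concave on $[0,\infty)$, with $\varphi(0)=0$. On $(0,\infty)$ it is $C^2$, with $\varphi'>0$. We measure its concavity above the level $\sigma>0$ by

$$\theta(\sigma)=\min\Big\{1,\ \inf_{s\ge\sigma}\frac{-s\varphi''(s)}{\varphi'(s)}\Big\}.$$

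The function $\theta$ is nondecreasing, and integration gives

$$\log\frac{\varphi'(s')}{\varphi'(s)}\ \ge\ \theta(\sigma)\log\frac{s}{s'}\qquad(s\ge s'\ge\sigma). \tag{2}$$

The Schatten-$p$ penalty $\varphi(\sigma)=\sigma^p$ has $\theta\equiv1-p$. The log-det penalty $\log(1+\sigma/\delta)$ of [14] has $\theta(\sigma)=\sigma/(\sigma+\delta)$. The nuclear norm has $\theta\equiv0$.

Rotfel'd's inequality [15] states that

$$\Phi(A+B)\le\Phi(A)+\Phi(B). \tag{3}$$

Write $W=\left[\begin{smallmatrix}U\\V\end{smallmatrix}\right]$, with columns $w_a=\left[\begin{smallmatrix}u_a\\v_a\end{smallmatrix}\right]$. As observed in [5], (3) implies

$$\Phi(UV^T)\le\Psi(W):=\sum_a\varphi\big(\tfrac12\|w_a\|^2\big). \tag{4}$$

Equality holds for the *balanced SVD factors* $u_a=\sqrt{\sigma_a}\,\hat u_a$, $v_a=\sqrt{\sigma_a}\,\hat v_a$, where $\hat u_a,\hat v_a$ are unit singular vectors.

*Remark 1: Let $\ell$ be any real function on $\mathbb R^l$ and let $\lambda>0$. A local minimizer $X$ of $\ell(\mathcal A(X))+\lambda\Phi(X)$ is also a local minimizer of (1) with $y=\mathcal A(X)$. Bounds that hold for all $y$ therefore cover every loss and every $\lambda$. Our proofs compare $X$ only with matrices of no larger rank, so the bounds remain valid under an additional constraint $\operatorname{rank}X\le d$.*

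### 2.1 Matrix completion and column sparsity

In matrix completion, $\mathcal A=\mathcal P_\Omega$ retains the entries in a nonempty set $\Omega$. Let $\Delta$ be the largest number of observed entries in a row or column. Our bounds use a smaller quantity, which tolerates some densely observed rows and columns.

The *index* $h$ of $\Omega$ is the smallest positive integer such that at most $h$ rows and at most $h$ columns contain more than $h$ observed entries. We call these rows and columns *heavy*, and the others *light*. Counting entries shows that

$$h\le\min\{\Delta,\sqrt{|\Omega|}\}.$$

The cost function of [1] is

$$f(U,V)=\tfrac12\|\mathcal P_\Omega(Y-UV^T)\|_F^2+\lambda\sum_{a=1}^d\sqrt{\|u_a\|^2+\|v_a\|^2+\eta^2}, \tag{5}$$

with $\lambda>0$ and a smoothing constant $\eta\ge0$. Up to an additive constant, its penalty is $\Psi$ with

$$\varphi(\sigma)=\lambda\big(\sqrt{2\sigma+\eta^2}-\eta\big),\qquad \theta(\sigma)=\frac{\sigma}{2\sigma+\eta^2}. \tag{6}$$

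## 3 Rank of local minimizers

### 3.1 Matrix completion

The first lemma limits the number of singular values of comparable size. It needs a condition on the rows only.

**Lemma 1:** *Suppose that each measurement depends on a single row of the matrix, and that at most $h$ rows receive more than $h$ measurements. Let $X$ be a local minimizer of (1). If $j<j'$ and $\sigma_{j'}\ge\sigma_j/e>0$, then*

$$(j'-j)\,\theta(\sigma_{j'})\le9h.$$

*Proof:* See Appendix.

*Remark 2: Lemma 1 allows arbitrary linear measurements of each row, as in multi-task regression with $h$ samples per task. For the Schatten-$p$ penalty, the singular values fall by a factor $e$ over every stretch of more than $9h/(1-p)$ indices.*

The second lemma works in the opposite direction and uses both rows and columns.

**Lemma 2:** *Let $\mathcal A=\mathcal P_\Omega$, where $\Omega$ has index $h$. Let $X$ be a local minimizer of (1) of rank $K$. For every integer $q$ with $2h<q\le K$,*

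$$\varphi'(\sigma_{K-2h})\le\frac{q}{q-2h}\,\varphi'(\sigma_q).$$

*Proof:* See Appendix.

The proof of Lemma 2 averages a second-order condition over directions projected row by row. This device comes from the Grothendieck-type inequalities for factorized semidefinite programs [16]; see also [17]. Combining the two lemmas gives the main result.

**Proposition 1:** *Let $\mathcal A=\mathcal P_\Omega$, where $\Omega$ has index $h$. For all data $y$, every local minimizer $X$ of (1) satisfies*

$$k\,\theta(\sigma_k)\le16h\qquad\text{for all }k\le\operatorname{rank}X. \tag{7}$$

*In particular, for the Schatten-$p$ penalty with $0<p<1$,*

$$\operatorname{rank}X\le\frac{16h}{1-p}. \tag{8}$$

*Proof:* Put $\theta=\theta(\sigma_k)$, which we may assume positive, and $q=2h+\lceil2h/\theta\rceil$. Since $\theta\le1\le h$, we have $q+2h\le7h/\theta$. We may therefore assume $k-2h>q$. By (2), the monotonicity of $\varphi'$ and Lemma 2,

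$$\theta\log\frac{\sigma_q}{\sigma_{k-2h}}\le\log\frac{\varphi'(\sigma_{k-2h})}{\varphi'(\sigma_q)}\le\log\frac q{q-2h}\le\frac{2h}{q-2h}\le\theta.$$

Thus $\sigma_{k-2h}\ge\sigma_q/e$, and Lemma 1 gives $k-2h-q\le9h/\theta$. Adding $q+2h\le7h/\theta$ proves (7). ∎

Since $h\le\sqrt{|\Omega|}$, for fixed $p$ the order of (8) is never worse than that of the classical bound. On evenly sampled square matrices, no completion method can improve on it by more than a constant factor.

**Corollary 1:** *Let $m=n$ and $\Delta\le2|\Omega|/n$. For almost all data, every local minimizer of the Schatten-$p$ completion problem has rank at most $64/(1-p)$ times the minimum rank of a completion.*

*Proof:* The matrices of rank at most $k$ form a polynomial image of $\mathbb R^{2nk}$. Hence, for almost all data, every completion has rank at least $|\Omega|/(2n)\ge h/4$. Now apply (8). ∎

The hypothesis of Corollary 1 holds with high probability when entries are sampled independently with a common probability of at least $C\log n/n$.

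*Remark 3: If $X$ is a product of $L$ matrices, the least possible sum of their squared Frobenius norms is $L\sum_a\sigma_a^{2/L}$ [18]. Consider a linear network of depth $L\ge3$ with weight decay, trained on the entries in $\Omega$ with any loss. By Remark 1, its product matrix has rank at most $48h$ at every global minimizer, whatever the widths.*

### 3.2 Random linear measurements

For dense random measurements, the role of $h$ is played by the number of measurements divided by the larger dimension.

**Proposition 2:** *Let $m\le n$. Let the $lmn$ coefficients of $\mathcal A$ be independent, with mean zero, variance one and uniformly bounded sub-Gaussian norms. There is a constant $C$, depending only on that bound, such that the following holds with probability at least $1-Ce^{-n}$. Simultaneously for all $\varphi$ and all $y$, every local minimizer $X$ of (1) satisfies*

$$k\,\theta(\sigma_k)\le C\,(1+l/n)\qquad\text{for all }k\le\operatorname{rank}X.$$

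*Proof:* See Appendix.

This gives the matrix analogue of the vector result recalled in Section 1.

**Corollary 2:** *Let $\mathcal A$ be standard Gaussian, with $l\ge n\ge m$, and let $y=\mathcal A(M)$ for a fixed matrix $M$. With probability at least $1-Ce^{-n}$, the rank $k$ of every local minimizer $X\ne M$ of the Schatten-$p$ problem satisfies*

$$l\ \le\ k(m+n-k)\ \le\ \frac{4C\,l}{1-p}.$$

*Proof:* The upper bound follows from Proposition 2. The pairs $(\mathcal A,X)$ with $X\ne M$ of rank $k$ and $\mathcal A(X-M)=0$ form a manifold of dimension $k(m+n-k)+l(mn-1)$. If $k(m+n-k)<l$, its projection to the $lmn$-dimensional space of operators is null. ∎

## 4 Convergence analysis and column pruning

We now turn to the factorized cost (5). We call $W$ *second-order stationary* if, after its zero columns are deleted, the gradient of $f$ vanishes and the Hessian is positive semidefinite. Every local minimizer has this property, also when $\eta=0$.

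A small change of $X$ can require a large rotation of its SVD factors when singular values coincide. To apply Section 3, we must therefore exclude ties.

**Lemma 3:** *Fix $\Omega$, $d$, $\lambda>0$ and $\eta\ge0$. For almost every $Y$, the nonzero columns of every second-order stationary point of (5) have distinct norms, and they are balanced SVD factors of $UV^T$.*

*Proof:* See Appendix.

**Proposition 3:** *For $Y$ as in Lemma 3, let $W$ be second-order stationary for (5), with columns ordered by decreasing norm. Then*

$$k\,\|w_k\|^2\le32h\,\big(\|w_k\|^2+\eta^2\big)\qquad(1\le k\le d).$$

*If $\eta=0$, at most $32h$ columns are nonzero. If $\eta>0$, at most $64h$ columns have norm $\eta$ or more.*

*Proof:* See Appendix.

### 4.1 The AIRLS matrix completion algorithm

Let $\eta>0$ and $D_{(U,V)}=\operatorname{diag}\big((\|w_a\|^2+\eta^2)^{-1/2}\big)$. One iteration of the AIRLS-MC algorithm of [1] is

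$$\begin{aligned}U^+&=U-\alpha\,\nabla_Uf(U,V)\,\big(V^TV+\lambda D_{(U,V)}\big)^{-1},\\ V^+&=V-\alpha\,\nabla_Vf(U^+,V)\,\big((U^+)^TU^++\lambda D_{(U^+,V)}\big)^{-1},\end{aligned} \tag{9}$$

with $\alpha=1$. We also allow a fixed damping factor, which removes any restriction on $d$.

**Assumption 1:** *Either $\alpha=1$ and $d+\Delta\le\min\{m,n\}$, or $0<\alpha<1$.*

**Lemma 4:** *Under Assumption 1, for every $Y$ and almost every initial point, the iterates (9) converge to a second-order stationary point of (5).*

*Proof:* See Appendix.

The pruning mechanism deletes, after each iteration, every column whose norm is below a threshold $\varepsilon>0$.

**Proposition 4:** *Fix $\lambda,\eta,\varepsilon>0$ and let Assumption 1 hold. For almost every $Y$ and almost every initial point, AIRLS-MC with pruning retains at most*

$$32h\,(1+\eta^2/\varepsilon^2)$$

*columns after finitely many iterations. The retained columns converge to balanced SVD factors of the limiting estimate.*

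*Proof:* See Appendix.

*Remark 4: For $\varepsilon\ge\eta$, the cost of an iteration eventually falls to $O(|\Omega|h+(m+n)h^2)$. This bound depends neither on the initial width $d$ nor on $\lambda$.*

## 5 Sharpness and comparison with the nuclear norm

A single family of examples shows that both the factor $h$ and the factor $1/(1-p)$ in (8) are needed.

**Proposition 5:** *Let $k\ge g\ge1$ be integers and $n=k^2$. There are an $n\times n$ pattern $\Omega$ with $\Delta\le g+3$ and a matrix $X_0$ of rank $k$ with the following property. For every $p\in(0,1]$ with $(1-p)k\le g/125$, the matrix $X_0$ is a strict local minimizer of the Schatten-$p$ penalty subject to $\mathcal P_\Omega(X)=\mathcal P_\Omega(X_0)$.*

*Proof:* See Appendix.

**Corollary 3:** *Let $h\ge4$ and $0<p<1$. Over all patterns of index at most $h$ and all data, the largest rank of a local minimizer of the Schatten-$p$ completion problem lies between*

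$$\frac{h}{1000(1-p)}\qquad\text{and}\qquad\frac{16h}{1-p}.$$

*Proof:* The upper bound is (8). Put $g=h-3\ge h/4$ and $k=\lfloor g/(125(1-p))\rfloor$. If $k\ge g$, use Proposition 5. Otherwise use a fully observed $g\times g$ identity matrix. ∎

*Remark 5: Take $p=1$ and $g=1$. By convexity, $X_0$ is the unique completion of minimum nuclear norm. It has rank $\sqrt n$, although $\Delta\le4$. The example is stable. As $(Y,\lambda)\to(X_0,0)$, the minimizers of $\frac12\|\mathcal P_\Omega(Y-X)\|_F^2+\lambda\|X\|_*$ converge to $X_0$, by comparison with $X_0+\mathcal P_\Omega(Y-X_0)$. For small $\lambda$ they therefore have rank at least $\sqrt n$ on an open set of data. For almost all of the same data, every local minimizer of (5) with $\eta=0$ has at most $128$ nonzero columns, however large $n$ is.*

## 6 Conclusion

For $p<1$, the rank of a local minimizer of the Schatten-$p$ completion problem is controlled by the number of observations per row and column, and its worst-case order is $h/(1-p)$. A corresponding upper bound holds for random measurements. For almost all data and initial points, the completion bound also governs column pruning in AIRLS-MC. The nuclear norm admits no such bound.

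These results limit the size of the fitted model for arbitrary data. They do not assert that a local minimizer recovers an underlying low-rank matrix, and Proposition 4 gives no bound on the number of iterations. The constants have not been optimized.

## Appendix

### Proof of Lemma 1

Let $I=\{j,\dots,j'\}$, $s=|I|$, $\theta=\theta(\sigma_{j'})$ and $\omega_a=\varphi'(\sigma_a)/\sigma_a$. Let $\hat U\Sigma\hat V^T$ be the part of the SVD of $X$ indexed by $I$, and put $\Lambda=\operatorname{diag}(\omega_a^{-1/2})_{a\in I}$. For $B\in\mathbb R^{m\times I}$, define

$$Z(t)=\hat U\Sigma+tB\Lambda,\qquad X(t)=X+tB\Lambda\hat V^T.$$

Each measurement involves one row. Hence $\mathcal A(X(t))$ is constant exactly when, for every $i$, row $i$ of $B$ is orthogonal to a certain subspace $L_i\subset\mathbb R^I$. The dimension of $L_i$ is at most the number of measurements of row $i$. Call such matrices $B$ feasible.

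By (3), $\Phi(X(t))\le\Phi(X-\hat U\Sigma\hat V^T)+\Phi(Z(t))$, with equality at $t=0$. Thus

$$\frac{d^2}{dt^2}\Phi(Z(t))\Big|_{t=0}\ge0\qquad\text{for all feasible }B. \tag{10}$$

This is the only use of local minimality.

Write $\Phi(Z)=\operatorname{tr}\psi(Z^TZ)$ with $\psi(c)=\varphi(\sqrt c)$, so that $\psi'(\sigma_a^2)=\omega_a/2$. The divided-difference formula for derivatives of matrix functions [19, Ch. V] shows that the left side of (10) equals

$$\|B\|_F^2-\frac12\sum_{a,b\in I}\kappa_{ab}\langle B,T_{ab}\rangle^2,$$

where

$$\kappa_{ab}=\frac{\omega_b-\omega_a}{\sigma_a^2-\sigma_b^2}\ge0,\qquad T_{ab}=\frac{\sigma_a}{\sqrt{\omega_b}}\,\hat u_ae_b^T+\frac{\sigma_b}{\sqrt{\omega_a}}\,\hat u_be_a^T.$$

When $\sigma_a=\sigma_b$, the quotient is interpreted as a limit.

For $a<b$, put $E_{ab}=T_{ab}/\|T_{ab}\|_F$ and $\mu_{ab}=\kappa_{ab}\|T_{ab}\|_F^2$. Keeping only the terms $(a,b)$ and $(b,a)$ gives

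$$\|B\|_F^2\ge\mu_{ab}\langle B,E_{ab}\rangle^2\qquad\text{for all feasible }B. \tag{11}$$

Let $x=\log(\sigma_a/\sigma_b)\in[0,1]$ and $z=\log(\varphi'(\sigma_b)/\varphi'(\sigma_a))$. For $x>0$,

$$\mu_{ab}=\frac{\omega_b-\omega_a}{\sigma_a^2-\sigma_b^2}\Big(\frac{\sigma_a^2}{\omega_b}+\frac{\sigma_b^2}{\omega_a}\Big)=1+\frac{\sinh z}{\sinh x}\ge1+\frac{\theta}{\sinh1},$$

because $z\ge\theta x$ by (2). For $x=0$ we have $\mu_{ab}=1-\sigma_a\varphi''(\sigma_a)/\varphi'(\sigma_a)$, and the same bound holds.

Let $\mathcal Q$ be the orthogonal projector on $\mathbb R^{m\times I}$ that projects row $i$ onto $L_i$. The matrix $B=E_{ab}-\mathcal QE_{ab}$ is feasible and satisfies $\langle B,E_{ab}\rangle=\|B\|_F^2$. So (11) gives $\|B\|_F^2\le1/\mu_{ab}$, and

$$\|\mathcal QE_{ab}\|_F^2\ge1-\frac1{\mu_{ab}}\ge\frac{\theta}{1+\sinh1}.$$

The $E_{ab}$, $a<b$, are orthonormal. They lie in the span of the orthonormal family $\{\hat u_ae_b^T:a,b\in I\}$. Therefore

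$$\frac{s(s-1)}2\cdot\frac{\theta}{1+\sinh1}\le\sum_{a,b\in I}\|\mathcal Q(\hat u_ae_b^T)\|_F^2=\sum_{i=1}^m\tau_i\dim L_i,$$

where $\tau_i$ is the squared norm of row $i$ of $\hat U$. We have $\tau_i\le1$ and $\sum_i\tau_i=s$. The rows with at most $h$ measurements contribute at most $hs$. Each of the at most $h$ other rows contributes at most $s$. Hence $(s-1)\theta\le4(1+\sinh1)h<9h$. ∎

### Proof of Lemma 2

*Step 1: a bound on the multiplier.* Let $U,V$ have at least $q>2h$ columns, and let $R$ be supported on $\Omega$. Suppose that, for some $\delta\ge0$,

$$2\langle R,\dot U\dot V^T\rangle\le\delta\big(\|\dot U\|_F^2+\|\dot V\|_F^2\big) \tag{12}$$

whenever $\dot U,\dot V$ are supported on the first $q$ columns and $\mathcal P_\Omega(\dot UV^T)=\mathcal P_\Omega(U\dot V^T)=0$. We claim that

$$\sigma_{2h+1}(R)\le\frac{q}{q-2h}\,\delta. \tag{13}$$

Let $R'$ be $R$ with the heavy rows and columns set to zero. Since $R-R'$ has rank at most $2h$, we have $\sigma_{2h+1}(R)\le\|R'\|_2$. Assume $R'\ne0$. Let $x,z$ be unit top singular vectors of $R'$. They vanish on heavy indices.

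Truncate the rows of $U$ and $V$ to their first $q$ coordinates. For each light row $i$, choose an orthogonal projector $P_i$ on $\mathbb R^q$ of rank $q-h$ that annihilates row $j$ of $V$ whenever $(i,j)\in\Omega$. For each light column $j$, choose $Q_j$ in the same way from the rows of $U$.

For $c=1,\dots,q$, let $\dot U$ have rows $x_iP_ie_c$ and let $\dot V$ have rows $z_jQ_je_c$, with zero rows at heavy indices. These directions are allowed in (12). Summing over $c$ gives

$$\sum_{i,j}R'_{ij}x_iz_j\operatorname{tr}(P_iQ_j)\le\delta(q-h), \tag{14}$$

where the sum is over light indices. The traceless parts $P_i^0,Q_j^0$ have squared Frobenius norm $h(q-h)/q$, and

$$\operatorname{tr}(P_iQ_j)=\frac{(q-h)^2}q+\langle P_i^0,Q_j^0\rangle.$$

Applying the operator norm bound in each matrix coordinate, followed by Cauchy–Schwarz, gives

$$\Big|\sum_{i,j}R'_{ij}\langle x_iP_i^0,z_jQ_j^0\rangle\Big|\le\|R'\|_2\,\frac{h(q-h)}q.$$

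The left side of (14) is thus at least $\|R'\|_2(q-h)(q-2h)/q$. This proves (13).

*Step 2: existence of multipliers.* The constraints on the factors may be degenerate, so we use a standard penalty argument. Let $W_0$ consist of balanced SVD factors of $X$, with $K$ columns. By (4), there is a closed ball around $W_0$ in which no column vanishes and in which $W_0$ minimizes $\Psi$ subject to $\mathcal P_\Omega(UV^T)=\mathcal P_\Omega(X)$. Let $W_t$ minimize, over this ball,

$$\frac t2\|\mathcal P_\Omega(X-UV^T)\|_F^2+\Psi(W)+\|W-W_0\|_F^4.$$

Every limit point $\bar W$ as $t\to\infty$ is feasible and satisfies $\Psi(\bar W)+\|\bar W-W_0\|_F^4\le\Psi(W_0)$. Hence $W_t\to W_0$, and $W_t$ is eventually interior.

Put $R_t=t\,\mathcal P_\Omega(X-U_tV_t^T)$. Since $\varphi''\le0$, the second-order condition at $W_t$ gives (12) for $(U_t,V_t,R_t)$ with $\delta=\varphi'(\sigma_q)+o(1)$. The first-order condition gives $R_tV_t\to U_0\operatorname{diag}(\varphi'(\sigma_a))$. Therefore $R_tV_t(V_t^TV_t)^{-1/2}$ converges to a matrix with singular values $\varphi'(\sigma_K)\ge\dots\ge\varphi'(\sigma_1)$. As $V_t(V_t^TV_t)^{-1/2}$ has orthonormal columns,

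$$\liminf_{t\to\infty}\sigma_{2h+1}(R_t)\ge\varphi'(\sigma_{K-2h}).$$

Combining this with (13) proves the lemma. ∎

### Proof of Proposition 2

Let $\zeta$ be the vector of coefficients of $\mathcal A$. By [20, Thm. 2.1], if $\Pi$ has $N$ orthonormal rows, then

$$\Pr\big(\,\big|\|\Pi\zeta\|-\sqrt N\big|>t\big)\le2e^{-ct^2}. \tag{15}$$

The $a\times b$ matrices with orthonormal columns have a $1/16$-net, in operator norm, of size at most $48^{ab}$. Their convex hull is the operator norm unit ball.

*Step 1: an upper bound.* For unit vectors $u,v$, (15) applies to $\|\mathcal A(uv^T)\|$ with $N=l$. A union bound over two nets shows that, with probability at least $1-e^{-n}$,

$$\|\mathcal A(Z)\|\le C_1\sqrt{l+n}\,\|Z\|_*\qquad\text{for all }Z. \tag{16}$$

*Step 2: a lower bound outside a few directions.* For $U\in\mathbb R^{m\times q}$ with orthonormal columns, define $\mathcal A_U(B)=\mathcal A(UB)$ on $\mathbb R^{q\times n}$. We claim that there are constants $j_0$ and $C_2$ such that, with probability at least $1-4e^{-n}$, the following holds for all $q\ge\max\{1,C_2l/n\}$ and all such $U$:

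$$\mathcal A_U\mathcal A_U^*\ \text{ has fewer than }j_0\text{ eigenvalues below }nq/16. \tag{17}$$

This is trivial if $l<j_0$. Otherwise, for $Z\in\mathbb R^{l\times j_0}$ with columns $z_a$, put

$$F(U,Z)=\Big(\frac1{nqj_0}\sum_{a=1}^{j_0}\|U^T\mathcal A^*(z_a)\|_F^2\Big)^{1/2}.$$

When $U$ and $Z$ have orthonormal columns, (15) applies with $N=nqj_0$. So $F\in[1/2,3/2]$ on the product of the two nets, except with probability

$$2\cdot48^{mq+lj_0}e^{-cnqj_0/4}\le2e^{-nq}.$$

The last inequality holds for large enough $j_0$ and $C_2$, since $m\le n$ and $l\le nq/C_2$.

The function $F$ is a seminorm in each argument. Its maximum over orthonormal pairs therefore satisfies $F_{\max}\le3/2+F_{\max}/8$, so $F_{\max}\le12/7$. Its minimum over such pairs is at least $1/2-F_{\max}/8>1/4$. If (17) failed, $j_0$ orthonormal eigenvectors would give $F<1/4$. Summing the failure probabilities over $q$ proves the claim.

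*Step 3: a direction of negative curvature.* Assume (16) and (17). Let $k\le\operatorname{rank}X$, $\theta=\theta(\sigma_k)$ and $q=k-j_0$. If $q<\max\{1,C_2l/n\}$, the conclusion holds because $\theta\le1$. Otherwise put $U=[\hat u_1,\dots,\hat u_q]$.

By (17), there is a unit vector $(c_a)_{q<a\le k}$ such that

$$z=\mathcal A\Big(\sum_{q<a\le k}c_a\hat u_a\hat v_a^T\Big)$$

is orthogonal to all the exceptional eigenvectors. Hence some $B$ satisfies $\mathcal A(UB)=-z$ and

$$\|B\|_F^2\le\frac{16\|z\|^2}{nq}\le\frac{16C_1^2j_0(l+n)}{nq}. \tag{18}$$

The line $X+t\big(UB+\sum_ac_a\hat u_a\hat v_a^T\big)$ is feasible. Let $b_a$ be the rows of $B$. By (3), for small $|t|$ the penalty on this line is at most

$$\sum_{a\le q}\varphi(\|\sigma_a\hat v_a+tb_a\|)+\sum_{q<a\le k}\varphi(\sigma_a+tc_a)+\sum_{a>k}\varphi(\sigma_a),$$

with equality at $t=0$. Put $\omega_a=\varphi'(\sigma_a)/\sigma_a$, which is nondecreasing in $a$. The second derivative of the upper bound at zero is at most

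$$\sum_{a\le q}\omega_a\|b_a\|^2-\theta\sum_{q<a\le k}\omega_ac_a^2\le\omega_q\big(\|B\|_F^2-\theta\big).$$

Local minimality forces $\theta\le\|B\|_F^2$. By (18), $k\theta\le j_0+16C_1^2j_0(1+l/n)$. ∎

### Proof of Lemma 3

Delete the zero columns. There are finitely many possible remaining widths, so fix one. Regard $Y$ as an element of $\mathbb R^\Omega$. With $\varphi$ as in (6), put

$$s_a=\tfrac12\|w_a\|^2,\qquad R=\mathcal P_\Omega(Y-UV^T),\qquad \hat R=\begin{bmatrix}0&R\\R^T&0\end{bmatrix},$$

and let $J\dot W=\mathcal P_\Omega(\dot UV^T+U\dot V^T)$. Stationarity means

$$\hat Rw_a=\varphi'(s_a)w_a\qquad\text{for all }a. \tag{19}$$

Column $a$ of the Hessian $\mathcal H$ applied to $\dot W$ is

$$(\mathcal H\dot W)_a=(J^*J\dot W)_a+\big(\varphi'(s_a)I-\hat R\big)\dot w_a+\varphi''(s_a)\langle w_a,\dot w_a\rangle w_a. \tag{20}$$

For $a\ne b$, consider the pairs $(Y,W)$ with no zero column that satisfy (19) and $s_a=s_b$. This set is semialgebraic, and hence a finite union of smooth manifolds [21, Ch. 9]. By Sard's theorem, almost every $Y$ is a regular value of the projection $(Y,W)\mapsto Y$ on each of these manifolds, for all pairs $a,b$.

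Fix such a $Y$, and suppose that a stationary point has $s_a=s_b$. Let $\Xi$ have column $a$ equal to $w_a$, column $b$ equal to $-w_b$, and all other columns zero. By (19) and (20),

$$\mathcal H\Xi=J^*J\Xi-c\,\Xi,\qquad c=-2s_a\varphi''(s_a)>0.$$

By regularity, the manifold containing $(Y,W)$ has a tangent vector $(\dot Y,\dot W)$ with $\dot Y=J\Xi$. Differentiating the stationarity condition and the tie along this vector gives

$$\mathcal H\dot W=J^*J\Xi,\qquad\langle\Xi,\dot W\rangle=0.$$

Thus $\mathcal H(\dot W-\Xi)=c\,\Xi$, and

$$\langle\dot W-\Xi,\ \mathcal H(\dot W-\Xi)\rangle=-c\|\Xi\|_F^2<0.$$

So the $s_a$ are distinct at every second-order stationary point.

By (19), the vectors $(u_a,\pm v_a)$ are eigenvectors of $\hat R$ with eigenvalues $\pm\varphi'(s_a)$. These eigenvalues are all distinct, so the vectors are orthogonal. It follows that $\|u_a\|=\|v_a\|$, and that $u_a^Tu_b=v_a^Tv_b=0$ for $a\ne b$. The columns are therefore balanced SVD factors, with singular values $s_a$. ∎

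### Proof of Proposition 3

Let $X=UV^T$ have rank $K$. By Lemma 3, its nonzero singular values are the distinct numbers $\sigma_a=\|w_a\|^2/2$. We check that $X$ satisfies the conclusions of Lemmas 1 and 2.

Consider $Z(t)$ from the proof of Lemma 1, with $B$ feasible. Its singular values are positive and distinct at $t=0$. Hence $Z(t)\hat V^T$ has balanced SVD factors that depend smoothly on $t$ and equal $(w_a)_{a\in I}$ at $t=0$. Keep the other columns fixed. Along this curve the data term is constant, and $f$ equals $\Phi(Z(t))$ plus a constant. Second-order stationarity gives (10), and the rest of the proof of Lemma 1 applies.

For $2h<q\le K$, (20) and $\mathcal H\succeq0$ give (12) with $\delta=\varphi'(\sigma_q)$. By (19), the numbers $\varphi'(\sigma_a)$, $a\le K$, are singular values of $R$. So (13) gives the conclusion of Lemma 2.

The proof of Proposition 1 now yields (7). Substituting $\theta$ from (6) completes the proof. ∎

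### Proof of Lemma 4

*Convergence.* Let $\mathcal T$ be the map (9), and put $H=V^TV+\lambda D_{(U,V)}$. Since $\mathcal P_\Omega$ is a contraction and the square root is concave,

$$f(U+N,V)\le f(U,V)+\langle\nabla_Uf,N\rangle+\tfrac12\operatorname{tr}(NHN^T),$$

and similarly for $V$. This is the majorization used in [1]. The sublevel sets of $f$ are compact. On each of them, the matrices inverted in (9) are bounded and uniformly positive definite, and $\nabla f$ is Lipschitz. Hence, on each sublevel set, there are $c_1,c_2>0$ with

$$f(W)-f(\mathcal TW)\ge c_1\|\mathcal TW-W\|_F^2\ge c_2\|\nabla f(W)\|_F^2. \tag{21}$$

A bounded sequence satisfying (21) for an analytic function converges to a single stationary point [22, Thm. 3.2]. It remains to exclude strict saddles, that is, stationary points whose Hessian has a negative eigenvalue. We follow the scheme of [23], adapted to a map that need not be invertible.

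*Strict saddles are unstable.* At a strict saddle, let $L$ be the derivative of $\mathcal T$, and put $Q(x)=\langle x,\mathcal Hx\rangle$. Expanding (21) to second order gives

$$Q(x)-Q(Lx)\ge2c_2\|\mathcal Hx\|^2\ge c_3|Q(x)|$$

for some $c_3>0$. If $Q(x)<0$, then $Q(L^tx)\le(1+c_3)^tQ(x)$ for all $t\ge0$. Thus $L$ has spectral radius greater than one.

Split the space into $L$-invariant subspaces $E^u\ne0$ and $E^s$, corresponding to eigenvalues of modulus greater than one and at most one. Choose norms in which $L$ expands $E^u$ by at least $\beta_2$ and has norm at most $\beta_1$ on $E^s$, where $1<\beta_1<\beta_2$. Use the maximum of the two norms on the sum. On a small ball around the saddle, $\mathcal T-L$ has Lipschitz constant $\delta<(\beta_2-\beta_1)/2$.

Suppose that two orbits stay in this ball and that their initial difference satisfies $\|z^u\|>\|z^s\|$. This inequality then persists, and $\|z^u\|$ grows by a factor at least $\beta_2-\delta>1$ at every step. That is impossible. So the points whose orbits stay in the ball lie on a Lipschitz graph over a subset of $E^s$, which is a null set. Countably many such open balls cover all strict saddles.

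*Preimages of null sets are null.* Each half-step of (9) is analytic. It suffices to show that its Jacobian determinant is nonzero somewhere, because it is then a local diffeomorphism outside a null set.

At $U=0$, the derivative of $D_{(U,V)}$ with respect to $U$ vanishes. The derivative $\partial U^+/\partial U$ is then block diagonal, and the block for row $i$ is

$$(1-\alpha)I+\alpha H^{-1}\sum_{j:(i,j)\notin\Omega}V_{j\cdot}^TV_{j\cdot},$$

where $V_{j\cdot}$ is row $j$ of $V$. For $\alpha<1$, its eigenvalues are at least $1-\alpha$. For $\alpha=1$, the sum has at least $d$ terms by Assumption 1, so the block is invertible for generic $V$. The other half-step is treated in the same way at $V=0$.

An orbit converging to a strict saddle eventually enters one of the countably many null sets above. The corresponding initial points therefore form a null set. ∎

### Proof of Proposition 4

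Take $Y$ as in Lemma 3 for all widths up to $d$. Assumption 1 holds for each of these widths. Every run has finitely many deletions, and there are countably many possible finite sequences of iterations and deletions.

For a fixed sequence, the map from the initial point to the state after the last deletion is a composition of half-steps and coordinate projections. Preimages of null sets under this map are null. Hence, for almost every initial point, the state after the last deletion lies outside the exceptional set of Lemma 4, unless no column remains.

The remaining iterates then converge to a second-order stationary point whose columns all have norm at least $\varepsilon$. Proposition 3 bounds their number by $32h(1+\eta^2/\varepsilon^2)$, and Lemma 3 shows that they are balanced SVD factors. ∎

### Proof of Proposition 5

*Construction.* Index rows and columns by pairs $(a,i)\in\mathbb Z_k^2$, where $a$ labels a block of size $k$. Let $S\in\mathbb R^{n\times k}$ have the normalized block indicators as columns. Put $X_0=SS^T$ and $P=I-SS^T$.

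By [24], there is a 3-regular bipartite multigraph with $k$ vertices on each side whose nontrivial singular values are at most $2\sqrt2$. Let $G$ be block diagonal, with each block equal to one third of its biadjacency matrix. Then

$$G=X_0+PGP,\qquad\|PGP\|_2\le1-\gamma,\qquad\gamma=1-\tfrac{2\sqrt2}3>\tfrac7{125}.$$

Let $\Omega$ consist of the support of $G$ and the positions

$$\big((a,i),(b,i)\big)\quad\text{with}\quad a+b+i\in\{0,\dots,g-1\}\pmod k. \tag{22}$$

Each row and column contains at most $g+3$ observed entries.

*Growth of the nuclear norm.* Let $X=X_0+H$ with $H\ne0$ and $\mathcal P_\Omega(H)=0$. Put

$$H_{11}=S^THS,\quad H_{12}=S^THP,\quad H_{21}=PHS,\quad H_{22}=PHP,$$

and $t=\|X\|_*-\langle X_0,X\rangle$. For balanced SVD factors $U,V$ of $X$, we have $\|X\|_*=\frac12(\|U\|_F^2+\|V\|_F^2)$ and $\langle X_0,X\rangle=\langle S^TU,S^TV\rangle$. So $t\ge\frac12(\|PU\|_F^2+\|PV\|_F^2)$. Since $\|U\|_2^2=\|V\|_2^2=\|X\|_2$, it follows that

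$$\|H_{22}\|_*\le t,\qquad\|H_{12}\|_F^2+\|H_{21}\|_F^2\le2\|X\|_2\,t. \tag{23}$$

As $G$ is supported on $\Omega$, we have $\langle G,X\rangle=\langle G,X_0\rangle=k$. Therefore

$$\|X\|_*-k=t-\langle PGP,H_{22}\rangle\ge\gamma t. \tag{24}$$

*Control of the perturbation.* At each position (22),

$$0=\frac{H_{11}[a,b]}k+\frac{H_{12}[a,(b,i)]+H_{21}[(a,i),b]}{\sqrt k}+H_{22}[(a,i),(b,i)].$$

Each entry of $H_{11}$ occurs in exactly $g$ of these equations. Each entry of the other three matrices occurs in at most one. By the triangle inequality and (23),

$$\frac{\sqrt g}k\|H_{11}\|_F\le2\sqrt{\|X\|_2\,t/k}+t.$$

As $H\to0$, we have $t\to0$ and $\|X\|_2\to1$. Hence, for small $H$,

$$\|H\|_F^2\le\big(4k/g+2+o(1)\big)\,t\le7kt/g. \tag{25}$$

In particular, $t>0$.

*Growth of the Schatten penalty.* For $\sigma$ near 1, Taylor's theorem gives $\sigma^p\ge1+p(\sigma-1)-p(1-p)(\sigma-1)^2$. For $\sigma\in[0,1]$, we have $\sigma^p\ge p\sigma$. Mirsky's inequality [19] gives $\sum_{a\le k}(\sigma_a(X)-1)^2\le\|H\|_F^2$. Applying the first bound for $a\le k$ and the second for $a>k$, and using (24) and (25), we obtain

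$$\sum_a\sigma_a(X)^p-k\ \ge\ p\Big(\|X\|_*-k-(1-p)\|H\|_F^2\Big)\ \ge\ pt\Big(\gamma-\frac{7(1-p)k}g\Big).$$

The right side is positive when $(1-p)k\le g/125$. ∎
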